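# How Much Provenance Does SGD Need? Space Bounds for Updating Regression Models after Long Training Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** PrIU (Wu, Tannen and Davidson, SIGMOD 2020) updates a regression model after training samples are deleted, using a cache that grows linearly with the number $\tau$ of training iterations. We ask how much of this growth is necessary. We study SGD with batch size one, independent uniform sampling, constant learning rate $\eta$ and $n$ samples of norm at most one. For logistic regression, the governing quantity is

$$K=1+\sqrt{\eta\tau}+\eta^2\tau .$$

For every fixed $\gamma>0$, a cache of $K\tau^{\gamma}\,\mathrm{poly}(n)$ bits answers all deletion requests to inverse-polynomial accuracy. Conversely, if the regularization rate is at most $1/(\eta\tau)$, accuracy $\tau^{-6}$ requires $K/\mathrm{polylog}\,\tau$ bits. This holds with polylogarithmically many samples, all known to the update procedure. The term $\eta^2\tau$ is needed even for constant error in three dimensions. The bounds determine the exponent of $\tau$ when $n=\tau^{o(1)}$. For linear regression with a polynomially small learning rate, $\mathrm{poly}(n,\log\tau)$ bits suffice.

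## 1 Introduction

A trained model is a materialized view of its training data, and removing samples is a deletion to be propagated through that view. This paper is about the *amount of auxiliary data* that the propagation needs.

Wu, Tannen and Davidson [1] developed this viewpoint for linear and logistic regression, with data cleaning and model interpretation as applications. Their method, PrIU, approximates the model obtained by rerunning the original sequence of mini-batches without the removed samples. It caches intermediate results for every iteration, so its space and update time are linear in $\tau$. The variant PrIU-opt replaces SGD by full gradient descent for linear regression. For logistic regression it still tracks about 70% of the iterations. The authors leave the memory cost of long runs as future work.

**Connection to provenance.** The output of SGD depends on which samples were used and on *when* they were used. To isolate the second dependence, we give the update procedure the whole dataset for free and charge only for what is recorded about the run. We ask for the retrained model to a prescribed accuracy, whereas the error bound of PrIU grows with the deletion rate.

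**Approach.** The quantity $K$ measures how often the model can move a constant distance. Descent of the loss pays for about $\sqrt{\eta\tau}$ such moves, and sampling noise pays for about $\eta^2\tau$. We show that a stretch of training with little movement has a short summary, however many iterations it contains. We then construct datasets in which a deletion request can single out any one of about $K$ stretches and expose information stored there.

**Challenges.** The stretches must be chosen before the request is known, although a request can change the entire trajectory. They can also be much longer than $1/\eta$ iterations, so an expansion in the elapsed time does not apply. For the lower bounds, polynomially many stretches must be addressed using only polylogarithmically many samples.

**Contributions.** For SGD with batch size one, in the setting of Section 3, we prove the following.

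1. A dimension-free bound on the movement of the iterates, valid for all requests at once (Theorem 1).
2. Caches with inverse-polynomial error, of size $\mathrm{poly}(n,\log\tau)$ for linear regression with $\eta\le\tau^{-\gamma}$, and of size $K\tau^\gamma\,\mathrm{poly}(n)$ for logistic regression (Theorems 2 and 3).
3. Unconditional lower bounds for weakly regularized logistic regression. Up to logarithms, these are $\eta^2\tau$ bits at constant error and $K$ bits at error $\tau^{-6}$. The second bound survives limited random access to the full training log (Theorems 4 and 5).

For $n=\tau^{o(1)}$, weak regularization, error $\tau^{-6}$ and $\eta=\Theta(\tau^{-\theta})$ with $0\le\theta\le1$, the optimal worst-case cache for logistic regression therefore has size

$$\tau^{\max\{1-2\theta,\ (1-\theta)/2\}+o(1)} .$$

At a constant learning rate, PrIU's linear growth is essentially unavoidable. At the customary rate $\eta=\tau^{-1/2}$, the right size is $\tau^{1/4+o(1)}$.

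Section 2 discusses related work and Section 3 defines the problem. Section 4 analyzes the iterations, Section 5 builds the caches, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the appendix.

## 2 Related work

*Incremental model maintenance.* DeltaGrad [2] and the SGD influence estimator of [3] also record information at each iteration. Newton-type removal [4] avoids this cost, but it targets the minimizer rather than the output of a particular run. Gunn [5] obtains storage independent of the training length under a stability assumption on the learning algorithm. Our lower bounds show that such a guarantee needs some assumption, even for logistic regression.

*Space lower bounds for deletion.* Known lower bounds for unlearning [6, 7, 8] measure the information that must be kept about the dataset. They give nothing when the dataset is available, as it is here. To our knowledge, no earlier bound forces the cache to grow with the number of iterations. Our counting steps follow those used for approximate membership [9] and for data structures with access to their raw input [10].

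*Analysis of iterations.* We use the nonexpansiveness of convex gradient steps, as in [11], and the self-concordance of the logistic loss [12]. Lemma 1 is a discrete form of the classical regularization estimate for convex gradient flows [13].

*Summaries of a driving signal.* Summarizing a signal by iterated integrals is the idea behind rough paths, including their tree-indexed form [14]. Exponentially weighted functionals of the noise are used for stiff stochastic equations in [15]. Our cache is a discrete combination of these ideas. Here one summary must serve every request, and its size must not depend on the conditioning of the Hessian.

## 3 Preliminaries

The dataset has $n\ge2$ samples $x_i\in\mathbb R^m$ with $\|x_i\|\le1$. Norms are Euclidean. For logistic regression we absorb the label $\pm1$ into $x_i$ and write $f(s)=1/(1+e^s)$. The parameters satisfy $\tau\ge3$, $0<\eta\le1/4$ and $0\le\lambda\le1$, where $\lambda$ is the regularization rate.

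The *schedule* $i_0,\dots,i_{\tau-1}$ consists of independent uniform indices in $[n]$. A *request* is a set $R\subseteq[n]$ of samples to remove. Retraining starts at $w_0^R=0$ and follows

$$w^R_{t+1}=(1-\eta\lambda)w^R_t+\eta\,\mathbf 1[i_t\notin R]\,f(x_{i_t}^\top w^R_t)\,x_{i_t}. \tag{1}$$

This is the retraining rule of [1] with batch size one, where a removed sample contributes no gradient. For linear regression, replace $f(x_i^\top w)$ by $2(y_i-x_i^\top w)$, with $|y_i|\le1$.

**Definition 1.** An *$(S,T,\varepsilon)$-scheme* maps the schedule to a cache of $S$ bits. Its update procedure knows the dataset and the parameters. Given the cache and a request $R$, it reads at most $T$ entries of the schedule, adaptively, and outputs a vector. With probability at least $2/3$, the output must be within $\varepsilon$ of $w^R_\tau$ for all requests. The probability is over the schedule and any random coins, which the two stages may share.

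Running times count arithmetic operations. An evaluation of $f$ costs one operation, and a symmetric eigendecomposition costs $O(m^3)$. The lower bounds allow unlimited computation. Throughout,

$$K=1+\sqrt{\eta\tau}+\eta^2\tau,\qquad P=\lceil\ln\tau\rceil,\qquad L=n+10P .$$

## 4 Iteration model

Adding up the step lengths shows only that $h$ iterations move the model by $O(\eta h)$. After an initial period, convexity gives a much better bound.

**Theorem 1 (Movement of the iterates).** *There is an absolute constant $C_0$ such that the following holds for logistic regression with probability at least $1-\tau^{-8}$. For all requests $R$, all integers $2\le h\le t/2$, and all $0\le s\le h$ with $t+s\le\tau$,*

$$\|w^R_{t+s}-w^R_t\|\le C_0\left(h\sqrt{\eta/t}+\eta\sqrt{hL}\right).$$

The right side depends on neither the features nor the request, so one partition of the run serves all requests.

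Given $0<\delta<1$, put

$$h^*(t)=c_0\min\left\{t,\ \delta\sqrt{t/\eta},\ \delta^2/(\eta^2L)\right\},$$

where $c_0$ is a small absolute constant. Cut the run into consecutive *blocks*. The block starting at $t$ has length $\max\{1,\lfloor h^*(t)\rfloor\}$, truncated at $\tau$. On the event of Theorem 1, every run stays within $\delta/2$ of its starting point during each block of length at least two.

At most $1+2s/h^*(s)$ blocks start in $[s,2s)$. Summing over powers of two bounds the number of blocks by

$$O\left(\log\tau+\sqrt{\eta\tau}/\delta+\eta^2\tau L/\delta^2\right)=O(KL/\delta^2). \tag{2}$$

## 5 Implementation

### 5.1 The summary of a block

Number the steps of a block $0,\dots,h-1$. Let $D=O(\log\tau)$ and $\pi_j=\frac34 2^{-j}$. The *kernels* are the constant sequence $1$ and the sequences

$$\psi_{j,l}(t)=\binom tl\pi_j^l(1-\pi_j)^{t-l},\qquad 0\le j,l\le D.$$

Fix a constant $q$ and set $\mathcal F_0=\emptyset$. Let $\mathcal F_{j+1}$ consist of all sequences

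$$\phi(t)=\sum_{s<t}\psi(t-1-s)\,\mathbf 1[i_s=i]\,\phi_1(s)\cdots\phi_l(s), \tag{3}$$

where $\psi$ is a kernel, $i\in[n]$, $0\le l\le q$ and $\phi_1,\dots,\phi_l\in\mathcal F_j$.

The *summary* lists the values $\phi(h)$ for $\phi\in\mathcal F_{j_*}$, rounded to $O(\log\tau)$ bits, where $j_*$ is another constant. Each value is a discounted count of a small pattern of sample indices. The summary has $(n\log\tau)^{O(1)}$ bits and does not depend on the features or labels.

The update procedure linearizes the update rule at the start of the block. It then corrects the linearization a constant number of times, and each correction is a linear combination of sequences of the form (3).

### 5.2 Linear regression

For linear regression the whole run can be treated as one block.

**Theorem 2.** *For all $c\ge1$ and $0<\gamma<1$ there is a constant $C$ such that every linear regression instance with $\eta\le\tau^{-\gamma}$ has an $((n\ln\tau)^C,\,0,\,\tau^{-c})$-scheme with update time $(n\ln\tau)^Cm^3$.*

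Thus, at small learning rates, the dependence on $\tau$ becomes polylogarithmic without replacing SGD by full gradient descent.

### 5.3 Logistic regression

For logistic regression we use the blocks of Section 4 with $\delta=\tau^{-\gamma/3}$. A block of length one stores its sample index. Every other block stores its summary.

**Time and space complexity.** By (2), both costs are $O(KL/\delta^2)$ times the cost of one block. This gives the following.

**Theorem 3.** *For all $c\ge1$ and $0<\gamma<1$ there is a constant $C$ such that every logistic regression instance has a $(K\tau^\gamma n^C,\,0,\,\tau^{-c})$-scheme with update time $K\tau^\gamma n^Cm^3$.*

The guarantee holds at every deletion rate, and also for $\lambda=0$.

## 6 Lower bounds

### 6.1 Setup

This section concerns logistic regression. We assume that $\tau$ exceeds an absolute constant and that

$$1/\tau\le\eta\le1/4,\qquad \eta\lambda\tau\le1 .$$

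The second condition keeps regularization from erasing the early part of the run. All the logistic regression experiments in [1] satisfy it.

### 6.2 Design of the instances

Each instance contains two copies of a *sensor* sample $x$, which are never removed. The sensor has almost no effect while its margin $x^\top w_t$ is large. The request decides when that margin becomes small. All requests used have size at most $n/\ln\tau$.

**The diffusive instance.** The coordinates are $u,a,v$. Put

$$r=P^{10},\quad \Lambda=P^{17},\quad V=P^{21},\quad \beta=P^{-32},\quad \kappa=\sqrt\eta/\Lambda .$$

| Samples | Number | Feature vector |
|---|---|---|
| up | $r$ pairs | $(e_u-e_a)/2$ |
| down | $r$ | $(-e_u-e_a)/2$ |
| springs | $r$ of each sign | $\pm\kappa e_u$ |
| anchors | $4r/\beta$ | $\beta e_a$ |
| sensor | $2$ | $(e_v-e_u)/2+V\beta e_a$ |

A request removes one member of each up pair. The anchors make $a$ large, so the up and down samples act as nearly constant kicks. Hence $u$ is a random walk, weakly confined by the springs.

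For a fixed request, $u$ is very unlikely to rise far enough to activate the sensor. However, a request can keep the member of each pair that was drawn more often in a chosen time window. This activates the sensor in that window, and $v$ records the event.

**The ballistic instance.** Let $r=\lceil\log_2\tau\rceil$, $n=2P^2$ and $\alpha^2=1000n/(\eta\tau)$. The coordinates are $u_1,\dots,u_r,b,v$.

| Samples | Number | Feature vector |
|---|---|---|
| driver $j\in[r]$ | one each | $\alpha e_{u_j}$ |
| clock | $1000$ | $(\alpha/1000)e_b$ |
| sensor | $2$ | $\sum_j2^{-j}e_{u_j}-e_b/4+e_v/2$ |
| padding | the rest | $0$ |

A request removes some drivers. The retained ones encode a number $\omega=\sum_{j\text{ retained}}2^{-j}$. The sensor's margin first rises and then returns to zero, at a time determined by $\omega$.

### 6.3 Results

In both theorems $C$ is an absolute constant, and the assumptions of Section 6.1 apply.

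**Theorem 4 (Constant error).** *There is a dataset with $m=3$ and $n\le\ln^C\tau$ on which every $(S,0,1)$-scheme satisfies*

$$S\ge \eta^2\tau/\ln^C\tau-1 .$$

**Theorem 5 (Inverse-polynomial error).** *There is a dataset with $n,m\le\ln^C\tau$ on which every $(S,T,\tau^{-6})$-scheme with $T\le\tau/(K\ln^C\tau)$ satisfies*

$$S\ge K/\ln^C\tau-1 .$$

**Discussion.** Theorems 3 and 5 give the exponent stated in the introduction. Its two branches meet at $\eta=\tau^{-1/3}$.

A pseudorandom schedule can be stored as a short seed and regenerated on demand. The parameter $T$ idealizes this option: the schedule costs no space, but reading it costs time. For $\eta\le\tau^{-1/4}$ we have $K\le3\sqrt\tau$, so Theorem 5 gives $S+T\ge K/\mathrm{polylog}\,\tau-1$. In that range, free access to the schedule does not improve the exponent of space plus update time.

The schedule can also be read as one pass over a stream of $\tau$ independent records of $n$ kinds. A request then deletes all records of the chosen kinds. In this reading there is no seed.

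**Limitations.** The factor $n^C$ makes the upper bounds useful only when $\tau$ exceeds a large power of $n$. They identify an exponent and are not practical replacements for PrIU. The lower bounds are worst-case over datasets, and their logarithmic factors are not optimized. We prove the $\sqrt{\eta\tau}$ lower bound only at inverse-polynomial error. We do not treat larger batches or sampling without replacement.

## 7 Conclusions

For weakly regularized logistic regression on $\tau^{o(1)}$ samples, reproducing single-sample SGD after deletions to error $\tau^{-6}$ takes $(1+\sqrt{\eta\tau}+\eta^2\tau)\,\tau^{\pm o(1)}$ bits of provenance in the worst case. For linear regression with a polynomially small learning rate, $\tau^{o(1)}$ bits suffice. Linearization lets PrIU treat the two models alike, but their provenance requirements differ polynomially. The optimal joint dependence on $n$ and $\tau$ remains open.

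## A Appendix

### A.1 Notations

Removing sample $i$ has the same effect as setting $x_i=0$. We do this and usually omit $R$.

A step on sample $i$ has the form $w\mapsto w-\nabla\Phi_i(w)$, where $\Phi_i\ge0$ is $\eta$ times the regularized loss of the sample. In both models $0\preceq\nabla^2\Phi_i\preceq3\eta I\preceq I$, so every step is nonexpansive. Let $\Phi=\frac1n\sum_i\Phi_i$. A *mean run* is a sequence $\bar w_{k+1}=\bar w_k-\nabla\Phi(\bar w_k)$.

"With high probability" means with probability $1-\tau^{-\omega(1)}$. The *drift* of a process is its conditional expected increment. Its *martingale part* is the sum of its increments minus their drifts.

### A.2 Proof preliminaries

Besides Chernoff bounds, we use two martingale inequalities.

- **Azuma–Pinelis [16].** If Euclidean martingale differences have norms at most $c_s$, their sum has norm at least $u$ with probability at most $2\exp(-u^2/(2\sum c_s^2))$. For a one-sided scalar deviation the factor 2 can be dropped.
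- **Freedman [17].** If scalar martingale differences are bounded by 1 and have total conditional variance at most $\sigma^2$, their sum exceeds $2\sigma\sqrt\ell+2\ell$ in absolute value with probability at most $2e^{-\ell}$.

**Lemma 1.** *Along a mean run, put $\bar g_k=\nabla\Phi(\bar w_k)$.*

*(a) The norms $\|\bar g_k\|$ are nonincreasing, and $\Phi(\bar w_j)-\Phi(\bar w_k)\ge(k-j)\|\bar g_k\|^2$ for $j\le k$.*

*(b) For every point $w'$ and every $k\ge2$,*

$$\|\bar g_k\|^2\le\frac k{k-1}\left(\|\nabla\Phi(w')\|^2+\frac{\|\bar w_0-w'\|^2}{k^2}\right).$$

*Proof.* We have $\bar g_{k+1}=(I-G)\bar g_k$ for an averaged Hessian $0\preceq G\preceq I$. This gives monotonicity. With convexity it also gives

$$\Phi(\bar w_k)-\Phi(\bar w_{k+1})\ge\langle\bar g_{k+1},\bar g_k\rangle\ge\|\bar g_{k+1}\|^2,$$

which proves (a).

For (b), convexity and smoothness give

$$\tfrac12\|\bar w_{j+1}-w'\|^2-\tfrac12\|\bar w_j-w'\|^2\le\Phi(w')-\Phi(\bar w_j)+\tfrac12\|\bar g_j\|^2\le\Phi(w')-\Phi(\bar w_{j+1}).$$

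Sum over $j<k$ and apply (a):

$$\tfrac12\|\bar w_k-w'\|^2+\tfrac{k(k-1)}2\|\bar g_k\|^2\le\tfrac12\|\bar w_0-w'\|^2+k\big(\Phi(w')-\Phi(\bar w_k)\big).$$

The last term is at most $k\|\nabla\Phi(w')\|\,\|\bar w_k-w'\|\le\frac12k^2\|\nabla\Phi(w')\|^2+\frac12\|\bar w_k-w'\|^2$. Rearranging proves (b). ∎

**Lemma 2.** *Suppose $\|\nabla\Phi_i-\nabla\Phi\|\le\nu$ everywhere, for all $i$, and let $\ell\ge1$. With probability at least $1-e^{-\ell}$, SGD and the mean run from the same point stay within $4\nu\sqrt{k\ell}$ of each other for $k$ steps.*

*Proof.* Their difference satisfies $d_{s+1}=d_s-Gd_s+\xi_s$, where $0\preceq G\preceq I$ and $\xi_s=\nabla\Phi(\bar w_s)-\nabla\Phi_{i_s}(\bar w_s)$. Since $d_s^\top Gd_s\ge\|Gd_s\|^2$,

$$\|d_{s+1}\|^2\le\|d_s\|^2+2\langle d_s,\xi_s\rangle+2\nu^2 .$$

Let $E=4\nu\sqrt{k\ell}$, and stop when $\|d_s\|$ first exceeds $E$. If this happens by step $k$, the stopped martingale $\sum2\langle d_s,\xi_s\rangle$ exceeds $7E^2/8$. Its increments are bounded by $2E\nu$, so Azuma's inequality gives the claim. ∎

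### A.3 Main results and proofs

#### Proof of Theorem 1

Apply Lemma 2 with $\nu=2\eta$ and $\ell=L$ to every request, starting time and length. The total failure probability is at most $2^n\tau^2e^{-L}\le\tau^{-8}$. Assume that no failure occurs.

Let $l\ge1$ be the largest integer with $2^lh\le t$. Split $[0,t]$ into consecutive intervals of lengths $k_1,\dots,k_l$, where $k_j=2^{l-j}h$ for $j\ge2$. Then $k_1\ge t/2$, $k_j\le8k_{j+1}$ and $k_l\le4h$.

Let $p_j$ be the endpoint of the mean run of length $k_j$ that starts from the SGD iterate at the beginning of interval $j$. It lies within $8\eta\sqrt{k_jL}$ of the SGD iterate at the end of that interval. Since $\Phi(0)\le\eta$, Lemma 1(a) gives $\|\nabla\Phi(p_1)\|^2\le2\eta/t$. Lemma 1(b) with $w'=p_j$ gives

$$\|\nabla\Phi(p_{j+1})\|^2\le\frac{k_{j+1}}{k_{j+1}-1}\left(\|\nabla\Phi(p_j)\|^2+\frac{512\,\eta^2L}{k_{j+1}}\right).$$

The lengths $k_2,\dots,k_l$ decrease geometrically and are at least 2, so the product of the prefactors is bounded. Hence

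$$\|\nabla\Phi(p_l)\|^2=O(\eta/t+\eta^2L/h).$$

In $h$ steps, the mean run from $p_l$ moves at most $h\|\nabla\Phi(p_l)\|$. The mean run from $w_t$ stays within $\|w_t-p_l\|=O(\eta\sqrt{hL})$ of it. SGD stays within $O(\eta\sqrt{hL})$ of the latter run. Adding these bounds proves the theorem. ∎

#### Proof of Theorems 2 and 3

Constants in this proof may depend on $c$ and $\gamma$. Put $\delta=\tau^{-\gamma/3}$ and $\zeta=\tau^{-c-5}$.

If $\tau$ is bounded or $n\ge\delta^{-1/10}$, store the schedule and retrain. This meets both theorems, since $\tau\le n^{O(1)}$. If $\eta\ge\delta$, the same method meets Theorem 3, since $\tau\le K\delta^{-2}$, and this case does not arise in Theorem 2. So assume that $\tau$ is large, $n<\delta^{-1/10}$ and $\eta<\delta$.

We first treat one block for logistic regression. Fix a request and a starting point $w$ with $\|w\|\le\tau$, determined by the earlier part of the schedule. Let $w+d_t$ be the SGD iterates from $w$. We show that, outside an event of probability $O(\tau e^{-L})$, the summary determines $d_h$ within $\tau^{-c-2}$ whenever $\max_t\|d_t\|\le\delta$.

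**Step 1: linearization.** Define

$$a_i=\eta|f'(x_i^\top w)|,\quad H_i=a_ix_ix_i^\top+\eta\lambda I,\quad H=\tfrac1n\sum_iH_i,\quad g_i=-\nabla\Phi_i(w),$$

$$\rho_i(s)=\eta f(x_i^\top w+s)-\eta f(x_i^\top w)+a_is .$$

Unrolling (1) gives

$$d_t=\sum_{s<t}(I-H)^{t-1-s}\Big[g_{i_s}+(H-H_{i_s})d_s+\rho_{i_s}(x_{i_s}^\top d_s)\,x_{i_s}\Big]. \tag{4}$$

Since $|f''|\le|f'|$, we have $|\rho_i'(s)|\le2a_i|s|$ and $|\rho_i(s)|\le a_is^2$ for $|s|\le1$.

The function $f$ is analytic and bounded by 1 on the strip $|\mathrm{Im}\,s|\le\pi/2$. Its Taylor coefficients at real points are therefore bounded by 1. For a sufficiently large constant $q$, the degree-$q$ Taylor polynomial $\tilde\rho_i$ of $\rho_i$ has error at most $\zeta/\tau^2$ on $[-2\delta,2\delta]$.

Write $\|d\|_H=\|H^{1/2}d\|$. On the range of $H$, let $\|b\|_*=\|H^{-1/2}b\|$. Then $\|d\|_H\le\|d\|$ and $\|b\|\le\|b\|_*$. From $a_ix_ix_i^\top\preceq H_i\preceq nH$ we obtain

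$$|x_i^\top d|\le\sqrt{n/a_i}\,\|d\|_H,\qquad \|x_i\|_*\le\sqrt{n/a_i},\qquad \|(H-H_i)d\|_*\le n\|d\|_H. \tag{5}$$

**Step 2: kernels.** For an eigenvalue $\mu\in(2^{-j-1},2^{-j}]$ of $H$, the binomial theorem gives

$$(1-\mu)^t=\sum_{l\ge0}\psi_{j,l}(t)\,(1-\mu/\pi_j)^l .$$

Here $|1-\mu/\pi_j|\le1/3$ and $\sum_l\psi_{j,l}(t)=1$. If $j\le D$, keep the terms with $l\le D$. For smaller eigenvalues, replace $(1-\mu)^t$ by 1.

This defines a matrix sequence $A(t)$ that is a linear combination of the kernels, with matrix coefficients of norm at most 1. For $t\le\tau$ and a suitable $D=O(\log\tau)$,

$$\|A(t)-(I-H)^t\|\le\tau2^{-D}\le\zeta\tau^{-4}.$$

**Step 3: corrections.** Put $\epsilon_j=\tau\delta^{j/4}$ and $I_j=\{i:\sqrt{n/a_i}\,\epsilon_j\le\delta\}$. Define $d^0_t=0$ and

$$d^{j+1}_t=\sum_{s<t}A(t-1-s)\Big[g_{i_s}+(H-H_{i_s})d^j_s+\mathbf 1[i_s\in I_j]\,\tilde\rho_{i_s}(x_{i_s}^\top d^j_s)\,x_{i_s}\Big]. \tag{6}$$

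Thus the nonlinear term of a sample is included only once its margin is known accurately enough. We prove by induction that $\max_t\|d^j_t-d_t\|_H\le\epsilon_j$, up to and including the first $j$ with $\epsilon_j<\zeta$. The case $j=0$ is clear.

Assume the bound for $j$. By (5), the arguments of $\tilde\rho_i$ for $i\in I_j$ lie in $[-2\delta,2\delta]$, and the bracket in (6) has norm at most $\tau^2$. Replacing $A(t)$ by $(I-H)^t$ and $\tilde\rho_i$ by $\rho_i$ therefore changes (6) by at most $2\zeta/\tau$. After this replacement, subtracting (4) leaves

$$\sum_{s<t}(I-H)^{t-1-s}(b_s+b'_s),\qquad b_s=(H-H_{i_s})(d^j_s-d_s), \tag{7}$$

where $b'_s$ is the difference of the nonlinear terms. By (5), $\|b_s\|_*\le n\epsilon_j$. For $b'_s$ there are two cases, with $i=i_s$.

- If $i\in I_j$, then $\|b'_s\|_*\le4a_i\delta\cdot(n/a_i)\,\epsilon_j=4n\delta\epsilon_j$.
- If $i\notin I_j$, then $\|b'_s\|_*\le a_i\delta^2\sqrt{n/a_i}\le n\delta\epsilon_j$.

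For $b$ in the range of $H$,

$$\|(I-H)^kb\|_H\le\|H(I-H)^k\|\,\|b\|_*\le\min\{3\eta,\,1/(k+1)\}\,\|b\|_* .$$

Over $k<\tau$, these factors sum to $O(\log\tau)$ and their squares sum to $O(\eta)$.

The $b_s$ are martingale differences, because $d_s$ and $d^j_s$ depend only on earlier steps. They remain so if we set $b_s=0$ whenever $\|d^j_s-d_s\|_H>\epsilon_j$, which changes nothing under the induction hypothesis. Apply the Azuma–Pinelis inequality to these truncated differences, for each $t$. Outside an event of probability $2\tau e^{-L}$,

$$\max_t\|d^{j+1}_t-d_t\|_H\le O\big(n\sqrt{\eta L}+n\delta\log\tau\big)\,\epsilon_j+2\zeta/\tau .$$

The coefficient of $\epsilon_j$ is $o(\delta^{1/4})$. So the right side is at most $\epsilon_{j+1}$ whenever $\epsilon_j\ge\zeta$, which completes the induction.

After a constant number of rounds, $\epsilon_j<\zeta$. Take $j_*=j+1$. Bounding (7) in the Euclidean norm gives

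$$\|d_h^{j_*}-d_h\|\le2n\tau\zeta+2\zeta/\tau\le\tau^{-c-3}.$$

**Step 4: evaluation from the summary.** Expanding (6) shows inductively that $d^j_t=\sum_{\phi\in\mathcal F_j}c_\phi\,\phi(t)$. The vectors $c_\phi$ depend on $w$ and the retained data, but not on the schedule of the block. They can be computed in $(n\log\tau)^{O(1)}m^3$ operations.

Since $q$ and $j_*$ are constants, all $\|c_\phi\|$ and $|\phi(h)|$ are at most $\tau^{O(1)}$. Hence $O(\log\tau)$ bits per stored value give total error at most $\tau^{-c-2}$. This proves the claim for one block.

**Step 5: the whole run.** Process the blocks in order, and execute blocks of length one directly. Each computed starting point depends only on earlier blocks. Take a union bound over all requests and blocks, together with the event of Theorem 1. The total failure probability is $o(1)$.

Suppose a computed starting point is within $\delta/4$ of the true iterate. Nonexpansiveness and the choice of blocks then give $\|d_t\|\le\delta$, so the block adds at most $\tau^{-c-2}$ to the error. By induction, the error never exceeds $\tau^{-c-1}\le\delta/4$. With (2), this proves Theorem 3.

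For linear regression, use one block with $w=0$, $a_i=2\eta$ and $\rho_i=\tilde\rho_i=0$. The condition $\|d_t\|\le\delta$ was needed only for the nonlinear terms. The rest of the argument uses only $\|d_t\|\le\tau$, which always holds. This proves Theorem 2. ∎

#### Alarms

From now on the assumptions of Section 6.1 apply, and constants are absolute. In particular $(1-\eta\lambda)^\tau\ge1/4$.

A *sensor step* is a step that draws either copy of the sensor $x$. Write $M_t(R)=x^\top w^R_t$. Since $f(P)\le1/\tau$, the sum of $f(M_t)$ over all steps with $M_t\ge P$ is at most 1. We use this fact repeatedly.

A dataset *has $N$ alarms* if, with probability $1-o(1)$, there are times $\tau/P\le t_0<\dots<t_N\le\tau$ and requests $R_1,\dots,R_N$ such that, for every $k$:

1. $M_t(R_k)\ge4P$ for all $t_0\le t\le t_{k-1}$;
2. $M_{s_k}(R_k)\le P$ at some sensor step $s_k\in(t_{k-1},t_k)$.

The requests retain both sensors. The times and requests may depend on the schedule.

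**Lemma 3.** *Suppose a dataset with $n\le P^{43}$ and $\|x\|\le0.9$ has $N$ alarms. Add a coordinate $z$, and replace the two sensors by $x+\tau^{-3}e_z$ and $x-\tau^{-3}e_z$. On the new dataset, every $(S,T,\tau^{-6})$-scheme with $T\le\tau/(KP^{100})$ has $S\ge N/2-1$.*

*Proof.* Describe the schedule by a *merged schedule*, which identifies the two sensors, together with independent uniform signs $\chi_t$ at the sensor steps. The margins $M_t(R)$ refer to the original dataset, so they depend only on the merged schedule.

We first find sets $B_k\subset(t_{k-1},t_k)$, each containing at least $\max\{1,2T\}$ sensor steps and no other steps, on which $M_t(R_k)\le P+1$.

If $T=0$, take $B_k=\{s_k\}$. Otherwise let $W=\lfloor\tau/(KP^{50})\rfloor\ge P^{50}T$, and take the sensor steps in $[s_k-W,s_k]$. With high probability there are at least $W/n\ge2T$ of them. By Theorem 1, the iterate moves by $o(1)$ on this interval. So the margin there is at most $P+1$, and property 1 shows that the interval lies after $t_{k-1}$.

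Fix a merged schedule for which these sets exist. In the new dataset $|z_t|\le\tau^{-2}$, so the new coordinate changes each margin by at most $\tau^{-5}$. By nonexpansiveness, the other coordinates stay within $\tau^{-4}$ of the original run. Therefore

$$\left|\frac{\tau^3}\eta z_\tau^R-\sum_{\text{sensor steps }t}\chi_t(1-\eta\lambda)^{\tau-1-t}f(M_t(R))\right|\le2\tau^{-3}. \tag{8}$$

Fix also the coins and one value of the cache. Run the update procedure with that value on $R_1,\dots,R_N$, and condition on the entries it reads. This fixes its answers and leaves the unread signs independent and uniform. At most $NT$ entries are read, so at least $N/2$ of the sets $B_k$ contain an unread sign. Choose one such sign in each of these sets, and condition on all other signs.

Consider two different assignments of the chosen signs, and let $k$ be the largest index at which they differ. For the request $R_k$, the sign in $B_k$ changes the sum in (8) by at least $f(P+1)/2\ge1/(18\tau)$. By property 1, the earlier signs change it by at most $2\tau^{-3}$. So the two values of $z_\tau^{R_k}$ differ by at least $\eta\tau^{-4}/20>2\tau^{-6}$.

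Hence at most one assignment makes all the answers correct, and each cache value succeeds with probability at most $2^{-N/2}$. A union bound over cache values gives $2/3\le o(1)+2^{S-N/2}$. ∎

#### The diffusive instance

Here $n=\Theta(P^{42})$. Put

$$p=r/n,\qquad h=\lceil\Lambda^2/(\eta^2p)\rceil=\Theta(P^{66}/\eta^2),\qquad N=\lfloor\tau/(2h)\rfloor .$$

Divide the last $Nh$ steps into *windows* $[t_{k-1},t_k)$ of length $h$. Let $R_k$ retain the member of each up pair that is drawn more often in window $k$, with ties broken by independent fair coins. By symmetry, $R_1,\dots,R_N$ are independent and uniform among the $2^r$ requests of this instance.

**Lemma 4.** *Suppose $N\ge1$.*

*(a) For each fixed request of this instance, $v_\tau\le V/8$ with high probability.*

*(b) With high probability, every $R_k$ gives $v_\tau\ge V/4$, and these requests give $N$ alarms.*

*Proof.* Let $J_t=\frac\eta2\sum f(M_s)$, summed over sensor steps $s<t$. This is the total amount that the sensor has subtracted from $u$. Also $J_t/4\le v_t\le J_t$.

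The increments of $a_t$ and of $u_t+J_t$ have conditional variance at most $\eta^2p$. Apply Freedman's inequality with $\ell=P^2$ and with $\ell=2r$. With high probability, the martingale parts over every interval of $j$ steps are

$$O(P\eta\sqrt{pj}+P^2)\quad\text{for a fixed request}, \tag{9}$$

$$O(\eta\sqrt{rpj}+r)\quad\text{for all }2^r\text{ requests at once}. \tag{10}$$

We combine these with an excursion bound. Suppose that, beyond some level, the drift points back with magnitude at least $\mu$, and the martingale part over $j$ steps is at most $A\sqrt j+B$. Looking at the last crossing of the level shows that the process overshoots it by at most $A^2/(4\mu)+B+O(1)$.

**Step 1: the coordinate $a$.** Its drift is

$$\eta p\Big[4f(\beta a)-\tfrac12f\big(\tfrac{u-a}2\big)-\tfrac12f\big(\tfrac{-u-a}2\big)\Big]+\tfrac{2\eta}nV\beta f(M)-\eta\lambda a .$$

For $\beta a\le1$, the bracket is at least $4f(1)-1>0.07$. For $\beta a\ge2$, it is at most $4f(2)-\frac12<-0.023$, because $f$ is decreasing and $f(s)+f(-s)=1$. The sensor term is $o(\eta p)$, and $\eta\lambda/\beta\le1/(\beta h)=o(\eta p)$. So the drift is at least $\eta p/50$ in the first region and at most $-\eta p/50$ in the second.

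By (10), excursions have size $O(r)$, and $a$ reaches $1/\beta$ within $O(1/(\beta\eta p))\le h\le t_0$ steps. Thus, for all requests,

$$-O(r)\le a_t\le2.1/\beta\ \text{ for all }t,\qquad a_t\ge0.9/\beta\ \text{ for }t\ge t_0. \tag{11}$$

**Step 2: a fixed request.** Leave the sensor aside. The up and down samples together give $u$ a drift towards zero, and so does regularization. The springs give the drift $-\eta p\kappa\tanh(\kappa u/2)$, whose magnitude is at least $\eta^2p/(3\Lambda)$ when $|u|\ge\Lambda$. The sensor only decreases $u$. So (9) gives

$$-O(P^2\Lambda)-J_t\le u_t\le O(P^2\Lambda).$$

With (11), this implies $M_t\ge J_t/8-O(P^2\Lambda)$. Once $J_t$ exceeds a sufficiently large multiple of $P^2\Lambda$, the margin stays above $P$, and $J_t$ grows by at most 1 more. Therefore

$$|u_t|,\ J_t=O(P^2\Lambda)=o(V)\ \text{ for all }t,\qquad M_t\ge V/2\ \text{ for }t\ge t_0. \tag{12}$$

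This proves (a). The request $R_k$ is independent of the steps before $t_{k-1}$, so (12) also holds for $R_k$ up to time $t_{k-1}$. This gives property 1 of an alarm.

**Step 3: the chosen window.** We claim that $J_{t_k}>V$ under $R_k$. Suppose not.

Then, within window $k$, $u_t\ge6V$ implies $M_t<0$, by (11). At such a time a sensor step adds at least $\eta/4$ to $J$. With high probability, every $j_0=\lceil8nV/\eta\rceil$ consecutive steps contain at least $8V/\eta$ sensor steps. So $u$ cannot stay above $6V$ for $j_0$ steps. During a shorter stay its drift is negative, and (10) limits its rise to $O(r\sqrt V)=o(V)$. Hence $u_t\le7V$ for $t_{k-1}\le t\le t_k$.

Next we count the steps in the window. With high probability, each up pair is drawn at least $h/n$ times. Given the pair totals, the differences within pairs are independent sums of signs. By the Paley–Zygmund inequality, each has magnitude at least $\frac12\sqrt{h/n}$ with probability at least $3/16$. So, with high probability, at least $r/8$ of them do.

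Half of the total up count differs from the down count by $O(P\sqrt{ph})$, also with high probability. Thus retained up steps outnumber down steps by

$$\Omega(r\sqrt{h/n})-O(P\sqrt{ph})=\Omega(\sqrt r\,\Lambda/\eta)=\Omega(PV/\eta).$$

Since $a_t-u_t\ge4P$, each retained up step adds at least $\frac\eta2(1-\tau^{-2})$ to $u$. Each down step subtracts at most $\eta/2$. Their net contribution is $\Omega(PV)$.

A spring of sign $\pm$ adds at least $\pm\eta\kappa/2-7\eta\kappa^2V/4$. With high probability there are $O(ph)$ spring steps, and the counts of the two signs differ by $O(P\sqrt{ph})$. So the springs subtract $O(V)$ in total. The sensor subtracts at most $V$, and regularization at most $7V$.

Starting from (12), we obtain $u_{t_k}\ge\Omega(PV)-O(V)>7V$, a contradiction. Hence $J_{t_k}>V$ and $v_\tau\ge V/4$. Moreover, $J$ grew by more than 1 in the window, so some sensor step there had margin at most $P$. This is property 2. A union bound over $k$ proves (b). ∎

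#### Proof of Theorem 4

If $\eta^2\tau<P^{67}$, the statement is trivial for large $C$. Otherwise use the diffusive instance, for which $N\ge\eta^2\tau/P^{67}$.

Fix the coins. Each cache value determines the set of requests, among the $2^r$, whose reported coordinate $v$ is at least $V/5$. By Lemma 4(a) and Markov's inequality, with probability $1-o(1)$ at most half of the requests have $v_\tau>V/8$. When this holds and the scheme is correct, the reported set contains at most half of the requests. By Lemma 4(b), it also contains $R_1,\dots,R_N$.

A fixed set of that size contains these independent uniform requests with probability at most $2^{-N}$. Therefore $2/3\le o(1)+2^{S-N}$, and $S\ge N-1$. ∎

#### The ballistic instance

Put $\Delta=P^3\alpha$ and $N=\lfloor1/(4\Delta)\rfloor$. Then $1/\Delta=\Theta(\sqrt{\eta\tau}/P^4)$ and $\Delta\ge P^4\tau^{-1/2}$.

**Lemma 5.** *If $N\ge1$, the ballistic instance has $N$ alarms.*

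*Proof.* The assumption gives $\alpha\le1$, so all features have norm at most 1.

**Step 1: the mean run without sensors.** Each retained driver coordinate equals $U_t/\alpha$, and $b=Y_t/\alpha$, where $U_0=Y_0=0$ and

$$U_{t+1}=(1-\eta\lambda)U_t+\tfrac{1000}\tau f(U_t),\qquad Y_{t+1}=(1-\eta\lambda)Y_t+\tfrac{1000}\tau f(Y_t/1000).$$

The other coordinates are zero. For $t\ge1$, the sensor's margin along this run is

$$\bar M_t=U_t(\omega-\sigma_t)/\alpha,\qquad \sigma_t=Y_t/(4U_t).$$

Both sequences are nondecreasing, since both update maps are monotone. We have $Y_t\le500$ and $f(1/2)>1/3$, so $Y_\tau\ge1000/12$. Above $\ln1000$, each increment of $U_t$ is at most $1/\tau$, so $U_\tau\le8$. Hence $\sigma_\tau>2$.

While $U_t\le1/2$, comparing the two recurrences gives $\sigma_t\le3/8$. Once $U_t\ge1/4$, the ratio $\sigma_t$ changes by $O(1/\tau)$ per step.

For $0\le k\le N$, let $t_k$ be the first time with $\sigma_t\ge\frac12+2k\Delta$. Then $U_{t_0}>1/2$, so $t_0\ge\tau/1000$. Choose $R_k$ so that its number $\omega$ is within $1/\tau$ of $\frac12+(2k-1)\Delta$. For this request:

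- $\bar M_t\ge0$ for $t\le t_{k-1}$;
- $\bar M_t\ge P^3/3$ for $t_0\le t\le t_{k-1}$;
- $\bar M_t\le-P^3/3$ during the last $nP^2$ steps before $t_k$, all of which lie after $t_{k-1}$.

**Step 2: the actual run.** Apply Lemma 2 to SGD without sensors, with $\nu=2\eta\alpha$ and $\ell=10P$. With probability $1-o(1)$, for all $2^r\le2\tau$ requests, that run stays within $O(\eta\alpha\sqrt{\tau P})\le P^2$ of the mean run.

Now restore the sensors, and let $J_t=\eta\sum f(M_s)$, summed over sensor steps $s<t$. Apart from the sensor gradient, each step acts on each coordinate separately by a nondecreasing 1-Lipschitz map. By induction, restoring the sensors changes each coordinate by an amount between zero and $J_t$ times the corresponding entry of $x$. Also $v_t\ge J_t/8$. Consequently,

$$\bar M_t-P^2+J_t/16\ \le\ M_t\ \le\ \bar M_t+P^2+J_t. \tag{13}$$

The left inequality gives property 1. It also shows that, up to time $t_{k-1}$, the margin exceeds $P$ whenever $J_t\ge32P^2$. So $J_{t_{k-1}}=O(P^2)$.

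If property 2 failed, we would have $J_{t_k}=O(P^2)$ as well. With high probability, the last $nP^2$ steps before $t_k$ include a sensor step. At that step the right inequality in (13) would give $M_t<0$, a contradiction. ∎

#### Proof of Theorem 5

If $K<P^{70}$, the statement is trivial for large $C$. Otherwise, one of $\eta^2\tau$ and $\sqrt{\eta\tau}$ is at least $K/3$. Use Lemma 4 in the first case and Lemma 5 in the second.

Either way we obtain a dataset with $n\le P^{43}$, $m=O(P)$, $\|x\|\le0.9$ and at least $K/P^{67}$ alarms. Lemma 3 completes the proof. ∎
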